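\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Iobs}{I_{\mathrm{obs}}}
\newcommand{\Ictrl}{I_{\mathrm{ctrl}}}
\newcommand{\Iint}{I_{\mathrm{int}}}

\begin{document}

\title{A Direct Proof of the Optimal Inflow Formula\\ for Transport Equations with Random Velocity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider deterministic inflow controls for a linear transport equation whose time-independent random velocity lies in a compact subset of $(0,\infty)$. The outflow has to track a nonnegative, square-integrable random demand in mean square on a fixed observation window. G\"ottlich and Schillinger identified the optimal inflow as the expected demand on arrival, conditional on arrival within the window. We give a simpler proof, in which one identity yields optimality, uniqueness on the times that affect the cost, and the excess cost of every control. This identity needs neither a velocity density nor independence of velocity and demand. Those hypotheses serve only to express the optimum through the mean demand and the density. We also show that they do not force the optimum to be square integrable, so that existence in $L^2$ needs a further assumption, such as bounded mean demand.
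\end{abstract}

\noindent\textbf{2020 Mathematics Subject Classification.} 49J20; 35L04; 35R60

\noindent\textbf{Keywords.} Inflow control; random travel time; uncertain demand; conditional expectation

\section{Introduction}

In supply chains \cite{ADR} and transmission lines \cite{GHS}, what is fed into the system reaches the consumer only after a delay. The inflow must therefore anticipate a future demand, which is usually uncertain. If the transport velocity is uncertain as well, the controller does not even know which future time to aim at.

For a known velocity, G\"ottlich, Korn and Lux \cite{GKL} solved the mean-square tracking problem by means of the projection property of conditional expectation. G\"ottlich and Schillinger extended this approach to tree networks and time-dependent velocities \cite{GS22}. The work closest to ours is their recent article \cite{GS26}, which treats a random velocity and a fixed observation window. Its main result \cite[Theorem~3.1]{GS26} gives the optimal inflow in two forms: as a quotient of integrals involving the mean demand and the velocity density, and as a conditional expectation. The model and both formulas are due to them.

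The proof in \cite{GS26} starts with the quotient. After a shift of the time variable, the square in the objective is expanded. Independence and the density turn the control-dependent terms into a double integral, whose integrand is then minimized. A second appeal to independence converts the minimizer into a conditional expectation. The excess cost of other controls is found afterwards by a separate computation.

In this note, we condition on arrival within the window from the outset. After the shift, the task at each time is to approximate one random variable by a constant, and the best constant is its mean. Nothing remains to be computed or converted back. Both ingredients are classical: the shift appears in \cite{GS26}, and the least-squares property of the mean is the tool of \cite{GKL,GS22}. The earlier proof is already short, and what we gain is the removal of steps and hypotheses rather than a new technique.

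Our main contribution is this proof. It applies to deterministic controls, any time-independent velocity in a compact subset of $(0,\infty)$, and any nonnegative square-integrable demand. In particular, velocity and demand may be correlated, a case listed among the further questions in \cite{GS26}. We also settle a point that is not addressed there. The problem is posed in $L^2$, and every minimizer in $L^2$ is indeed given by the stated formula wherever it affects the cost. Under the hypotheses of \cite{GS26}, however, that formula need not define an $L^2$ function. The minimum is always attained among measurable controls, and it is attained in $L^2$ if, in addition to those hypotheses, the mean demand is bounded.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:control} contains the theorem and its proof. Section~\ref{sec:properties} treats square integrability and, for Lipschitz mean demand, rederives the stability estimate of \cite{GS26}. Section~\ref{sec:summary} compares the two proofs, and Section~\ref{sec:conclusion} concludes.

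\section{Transport with random velocity and uncertain demand}
\label{sec:model}

We follow the notation of \cite{GS26}. On a probability space $(\Omega,\mathcal F,\PP)$, let $\lambda$ be the velocity, $\tau=1/\lambda$ the travel time, and $D$ the demand. The density $\rho$ on the unit interval solves
\[
\rho_t+\lambda\rho_x=0,\qquad \rho(x,0)=\rho_0(x),\qquad \lambda\rho(0,t)=u(t).
\]
Since $\rho$ is constant along characteristics, the outflow at time $s>\tau$ is $\lambda\rho(1,s)=u(s-\tau)$. The hypotheses of \cite{GS26} are the following.
\begin{enumerate}
\item[(A1)] $\lambda$ takes values in $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$.
\item[(A2)] The distribution function of $\lambda$ is $C^1$ on this interval, with density $\phi_\lambda$.
\item[(A3)] $D\colon[0,T]\times\Omega\to[0,\infty)$ is jointly measurable and square integrable.
\item[(A4)] The mean demand is written $m(s)=\E[D(s)]$.
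\item[(A5)] $\lambda$ and the process $D$ are independent.
\end{enumerate}
Here (A4) is only notation. If the bounds in (A1) hold almost surely, we modify $\lambda$ on a null set. Let $T>1/\lambda_{\min}$ and
\[
\Iobs=\Bigl[\frac1{\lambda_{\min}},\,T\Bigr],\qquad
\Ictrl=\Bigl[0,\,T-\frac1{\lambda_{\max}}\Bigr],
\]
so that $\Iobs-\tau(\omega)\subset\Ictrl$ for every $\omega$. A \emph{control} is a Borel function $u\colon\Ictrl\to\mathbb R$, and its cost is
\[
H(u)=\int_{\Iobs}\E\bigl[(u(s-\tau)-D(s))^2\bigr]\dd s\in[0,\infty].
\]
In \cite{GS26}, $H$ is minimized over $L^2(\Ictrl)$. On this space the cost is finite, since $H(u)\le2\|u\|_{L^2}^2+2\|D\|_{L^2}^2$.

Material released at time $t$ is observed on the event
\[
A_t=\{t+\tau\in\Iobs\}=\{\lambda\in\Lambda(t)\},\qquad
\Lambda(t)=\{\ell\in[\lambda_{\min},\lambda_{\max}]:t+1/\ell\in\Iobs\}.
\]
We set $q(t)=\PP(A_t)$ and $I_+=\{t\in\Ictrl:q(t)>0\}$. For $t\in I_+$, we write $\E_t$ for the expectation under $\PP(\,\cdot\mid A_t)$.

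\section{Optimal inflow control}
\label{sec:control}

\subsection{Continuous-time controls}

The candidate for the optimum is
\begin{equation}\label{eq:ustar}
u^*(t)=\E_t[D(t+\tau)]
=\E\Bigl[D\Bigl(t+\frac1\lambda\Bigr)\Bigm|t+\frac1\lambda\in\Iobs\Bigr],\qquad t\in I_+.
\end{equation}
We put $u^*=0$ outside $I_+$ and wherever this expectation is infinite, which the proof shows to happen only on a null set. By Tonelli's theorem, $q$ and $u^*$ are Borel functions. Besides that theorem, we use the elementary formula
\begin{equation}\label{eq:mean}
\E[(c-Y)^2]=\operatorname{Var}(Y)+(c-\E[Y])^2
\end{equation}
for $c\in\mathbb R$ and a square-integrable random variable $Y$.

\begin{theorem}[Optimal inflow]\label{thm:main}
Assume \emph{(A1)} and \emph{(A3)}.
\begin{enumerate}
\item[\emph{(i)}] We have $H(u^*)<\infty$, and every control $u$ satisfies
\begin{equation}\label{eq:excess}
H(u)=H(u^*)+\int_{I_+}q(t)\,(u(t)-u^*(t))^2\dd t.
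\end{equation}
Hence $u$ is optimal among all controls if and only if $u=u^*$ almost everywhere on $I_+$. The same condition characterizes the minimizers within $L^2(\Ictrl)$.
\item[\emph{(ii)}] If \emph{(A5)} holds, then $u^*(t)=\E_t[m(t+\tau)]$ for almost every $t\in I_+$. If \emph{(A2)} holds too, this reads
\begin{equation}\label{eq:quotient}
u^*(t)=\frac1{q(t)}\int_{\Lambda(t)}m\Bigl(t+\frac1\ell\Bigr)\phi_\lambda(\ell)\dd\ell .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
For jointly measurable $Z\ge0$, Tonelli's theorem and the substitution $s=t+\tau$ give
\begin{equation}\label{eq:shift}
\int_{\Iobs}\E[Z(s)]\dd s=\int_{I_+}q(t)\,\E_t[Z(t+\tau)]\dd t.
\end{equation}

(i) The choice $Z=D^2$ shows that, for almost every $t\in I_+$, the variable $D(t+\tau)$ has a finite variance $V(t)$ given $A_t$, and that $\int_{I_+}qV\dd t<\infty$. With $Z(s)=(u(s-\tau)-D(s))^2$ and \eqref{eq:mean},
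\begin{equation}\label{eq:key}
H(u)=\int_{I_+}q(t)\,\E_t\bigl[(u(t)-D(t+\tau))^2\bigr]\dd t
=\int_{I_+}qV\dd t+\int_{I_+}q\,(u-u^*)^2\dd t.
\end{equation}
This proves \eqref{eq:excess}, and with it optimality and uniqueness. A minimizer $u$ within $L^2(\Ictrl)$ also equals $u^*$ almost everywhere on $I_+$. Otherwise, for some $n$, replacing $u$ by $u^*$ on $\{u^*\le n\}$ would lower the cost without leaving $L^2(\Ictrl)$.

(ii) Let $B\subset I_+$ be a Borel set. By (A5), $\mathbf 1_B(s-\tau)D(s)$ and $\mathbf 1_B(s-\tau)m(s)$ have the same expectation for each $s$. Hence \eqref{eq:shift} gives $\int_Bq\,u^*\dd t=\int_Bq(t)\,\E_t[m(t+\tau)]\dd t$. Since $B$ is arbitrary, the integrands agree almost everywhere.
\end{proof}

Theorem~\ref{thm:main} contains both formulas and the uniqueness statement of \cite[Theorem~3.1]{GS26}, as well as the decomposition \cite[(4.1)]{GS26}. The event $A_t$ is certain for $t$ in
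\[
\Iint=\Bigl[\frac1{\lambda_{\min}}-\frac1{\lambda_{\max}},\,T-\frac1{\lambda_{\min}}\Bigr],
\]
so the conditioning disappears there.

\begin{corollary}[Interior formula]\label{cor:interior}
Under \emph{(A1)} and \emph{(A3)}, $u^*(t)=\E[D(t+\tau)]$ for almost every $t\in\Iint$. Under \emph{(A5)} in addition, $u^*(t)=\E[m(t+\tau)]$ for almost every $t\in\Iint$.
\end{corollary}

\begin{remark}[Interpretation as a regression]
Draw an observation time $S$ uniformly from $\Iobs$, independently of $(\lambda,D)$, and let $R=S-\tau$ be the corresponding release time. Then $H(u)=|\Iobs|\,\E[(u(R)-D(S))^2]$, and \eqref{eq:shift} shows that $u^*(R)=\E[D(S)\mid R]$. Thus the theorem expresses the projection principle used in \cite{GKL}, with the release time as the available information.
\end{remark}

\subsection{Piecewise constant controls}

The discrete problem of \cite[Proposition~3.3]{GS26} is solved by the same formula \eqref{eq:mean}.

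\begin{corollary}[Optimal cell values]\label{cor:cells}
Assume \emph{(A1)} and \emph{(A3)}, and partition $\Ictrl$ into finitely many intervals $I_i$. Among the controls that are constant on each $I_i$, the optimal value on a cell with $Q_i=\int_{I_i}q\dd t>0$ is unique and equals $Q_i^{-1}\int_{I_i}q\,u^*\dd t$.
\end{corollary}

\begin{proof}
Setting $u=0$ in \eqref{eq:excess} shows that $\int q\,(u^*)^2\dd t<\infty$. By \eqref{eq:excess}, the optimal value $c$ minimizes $\int_{I_i}q\,(c-u^*)^2\dd t$. Apply \eqref{eq:mean} to $Y=u^*$ under the probability measure $q(t)\dd t/Q_i$ on $I_i$.
\end{proof}

\section{Properties of the optimal control}
\label{sec:properties}

\subsection{Square integrability}

By Theorem~\ref{thm:main}, a minimizer in $L^2(\Ictrl)$ exists exactly when $u^*\in L^2(\Ictrl)$. In general we only control the weighted integral $\int q\,(u^*)^2\dd t$, and $q$ may be very small near the ends of $\Ictrl$. The next result shows that existence in $L^2$ cannot be included in the theorem without a further hypothesis.

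\begin{proposition}[Existence in $L^2$]\label{prop:existence}
Under \emph{(A1)--(A5)}, the infimum of $H$ over $L^2(\Ictrl)$ equals $H(u^*)$. It is attained if $m$ is bounded. There are data satisfying \emph{(A1)--(A5)} for which it is not attained.
\end{proposition}

\begin{proof}
By \eqref{eq:excess} and dominated convergence, $H(\min\{u^*,n\})\to H(u^*)$. If $m$ is bounded, then $0\le u^*\le\sup m$ almost everywhere by Theorem~\ref{thm:main}(ii).

For the example, take $[\lambda_{\min},\lambda_{\max}]=[\frac12,1]$ and $T=3$, so that $\Iobs=[2,3]$. Let $X=2-\tau\in[0,1]$ have the distribution function
\[
G(x)=e^{1-1/x}\quad(0<x\le1),\qquad G(0)=0.
\]
The distribution function $G(2-1/\ell)$ of $\lambda$ is smooth on $[\frac12,1]$. Choose the deterministic demand $D(s)=(s-2)^{-1/4}$ for $s>2$ and $D(s)=0$ otherwise. Then (A1)--(A5) hold.

For $0<t<1$, we have $t+\tau=2+t-X$. Hence $A_t=\{X\le t\}$, $q(t)=G(t)>0$, and
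\[
\PP(t-t^2<X<t\mid A_t)=1-\frac{G(t-t^2)}{G(t)}=1-e^{-1/(1-t)}>\frac12 .
\]
On this event, $D(t+\tau)=(t-X)^{-1/4}>t^{-1/2}$. Therefore $u^*(t)\ge\frac12t^{-1/2}$ for almost every $t\in(0,1)$, and $u^*\notin L^2(\Ictrl)$.
\end{proof}

\subsection{Dependence on the velocity law}

For a probability measure $\mu$ on $[\lambda_{\min},\lambda_{\max}]$ and $t\in\Iint$, let $u_\mu^*(t)=\int m(t+1/\ell)\,\mu(\mathrm d\ell)$. By Corollary~\ref{cor:interior}, this is the interior optimum for a velocity with law $\mu$ that is independent of the demand, whether or not $\mu$ has a density. The second theorem of \cite{GS26} bounds its dependence on $\mu$ by means of Kantorovich--Rubinstein duality. It suffices to use the definition
\[
W_1(\mu,\nu)=\inf\bigl\{\E|\lambda-\lambda'|:\lambda\sim\mu,\ \lambda'\sim\nu\bigr\}
\]
together with the standard coupling argument; see \cite[Chapter~6]{Villani} for background.

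\begin{theorem}[Stability, {\cite[Theorem~4.3]{GS26}}]
Let $m$ be Lipschitz with constant $L_m$, let $\mu,\nu$ be probability measures on $[\lambda_{\min},\lambda_{\max}]$, and let $J\subset\Iint$ be an interval. Then
\[
\|u_\mu^*-u_\nu^*\|_{L^\infty(J)}\le\frac{L_m}{\lambda_{\min}^2}W_1(\mu,\nu),\qquad
\|u_\mu^*-u_\nu^*\|_{L^2(J)}\le\frac{L_m\sqrt{|J|}}{\lambda_{\min}^2}W_1(\mu,\nu).
\]
\end{theorem}

\begin{proof}
For every coupling $(\lambda,\lambda')$ of $\mu$ and $\nu$ and every $t\in J$,
\[
|u_\mu^*(t)-u_\nu^*(t)|\le L_m\,\E\Bigl|\frac1\lambda-\frac1{\lambda'}\Bigr|\le\frac{L_m}{\lambda_{\min}^2}\,\E|\lambda-\lambda'|.
\]
The infimum over couplings gives the first bound. Squaring and integrating gives the second.
\end{proof}

\section{Summary and comparison of the proofs}
\label{sec:summary}

Table~\ref{tab:comparison} lists what each argument does after the common shift of the time variable.

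\begin{table}[ht]
\centering
\caption{Steps in the two proofs of the optimal inflow formula.}
\label{tab:comparison}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{0.24\textwidth}p{0.38\textwidth}p{0.26\textwidth}}
\toprule
\textbf{Assertion}&\textbf{Proof in \cite{GS26}}&\textbf{Present proof}\\
\midrule
Optimality and uniqueness&Expand the square, reduce to a double integral by (A2) and (A5), minimize a quadratic&Identity \eqref{eq:key}\\
Formula \eqref{eq:ustar}&Convert back by (A5)&Same identity\\
Excess cost \eqref{eq:excess}&Expand again, insert the optimum, complete the square&Same identity\\
Formula \eqref{eq:quotient}&Minimizer of the quadratic&One use of (A5), then (A2)\\
\bottomrule
\end{tabular}
\end{table}

The first equality in \eqref{eq:key} appears, in unconditioned form, as the first line of \cite[(4.1)]{GS26}. There it opens the error analysis and is combined with the formula already obtained for $u^*$. Our observation is that, once conditioned on $A_t$, this line proves optimality by itself. The passage to the mean demand and back is then unnecessary.

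\section{Conclusion}
\label{sec:conclusion}

For a time-independent random velocity satisfying (A1) and a demand satisfying (A3), the optimal deterministic inflow follows from a shift of time and the least-squares property of the mean. Independence and a velocity density are needed only to rewrite the answer. The optimum always exists among measurable controls, but it can fail to be square integrable even under (A1)--(A5). It would be of interest to characterize the velocity laws for which every square-integrable demand, independent of the velocity, has a square-integrable optimal inflow.

\end{document}
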